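# Sharp growth laws for the worst-case error of disturbance-constrained moving horizon estimation of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares moving horizon estimation (MHE) with a hard constraint on the estimated disturbances is considered. The system is linear and observable, every state receives an additive disturbance, the measurement noise is bounded, and neither states nor residuals are constrained. When the disturbance set is a ball, we determine up to constant factors how the worst-case error of the current-state estimate depends on the horizon $N$. With at least two eigenvalues on the unit circle, it has order $\sqrt{\log N}$, $\log N$ or $N^{(m-2)/(2m-3)}$, according as the largest Jordan block on the circle has size $m=1$, $m=2$ or $m\ge3$. Otherwise it is bounded. An upper bound governed by one exponent covers all compact convex disturbance sets with the origin in their interior, including the products used in partition-based estimation. For each finite order of flatness, an explicit set attains it. If the true disturbances keep a relative margin $\delta$ from the boundary, the growth stops. For a ball and $m\le2$, the sharp law then holds with $\min\{N,1/\delta\}$ in place of $N$. The horizon laws extend to full information estimation and to recursive MHE with a sufficiently weak arrival penalty.

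**Keywords:** Moving horizon estimation, disturbance constraints, worst-case error, full information estimation, partition-based estimation

## 1 Introduction

The ability to enforce constraints is a main reason for preferring MHE to the Kalman filter [2, 3]. For large plants, partition-based schemes divide the optimization among subsystem estimators [4, 5]. Li, Bo, Qin and Yin [1] added the disturbances to the decision variables of the iterative scheme in [5], so that bounds on them can be imposed. Their iteration is designed to converge to the centralized constrained least-squares estimate. Its accuracy at convergence is therefore a question about that estimate.

Under persistent noise, the available guarantees for this estimate deteriorate with the horizon. The noise term in the stability proof of [1] is at least of order $\sqrt N$. Rawlings and Ji [6] identified robustness to bounded disturbances as an open problem, and the gains later obtained for the least-squares cost increase with $N$ [9]. Gains that do not increase were obtained by adding maximum terms to the cost [7, 8], by discounting it [10], or by assuming incremental stabilizability through the disturbances [11]. The last assumption can fail when the true disturbance lies on the boundary of its constraint set. Turnpike results [12] compare finite-horizon estimates with the full information estimate, rather than with the true state. The fragility of unstabilizable modes on the unit circle is discussed for the Kalman filter in [13].

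These results do not tell a designer how much accuracy a long horizon can actually cost, or how far a constraint should be relaxed to recover it. We know of no published matching upper and lower bounds for either question.

This paper gives such bounds. For a ball-shaped disturbance set, as in Assumption 1 of [1], and for all positive definite disturbance and measurement weights, the answer is as follows.

| Eigenvalues of $A$ on the unit circle | Order of the worst-case error |
|---|---|
| at most one, counted with multiplicity | $1$ |
| at least two, all semisimple | $\sqrt{\log N}$ |
| largest Jordan block of size $2$ | $\log N$ |
| largest Jordan block of size $m\ge3$ | $N^{(m-2)/(2m-3)}$ |

Without the constraint, the estimator is a Kalman filter and its error is bounded. The growth is thus caused by a correct constraint. We also show how the exponent changes with the flatness of the set and how a margin stops the growth.

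The upper bounds test the optimality conditions against the adjoint variable divided by the distance to the end of the window. This idea is related to Maz'ya's weighted positivity for higher-order elliptic operators [14]. Here it is carried out for arbitrary Jordan structure through a Sylvester equation. Shadrin's theorem on spline projections [15] treats a related maximum-norm question, but is not used. The lower bounds construct exact solutions of the optimality conditions. One step is the classical fact that modes on the unit circle can be steered with small inputs [16], which we prove in the form needed.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean and $\|x\|_M^2=x^{\mathrm T}Mx$. Positive constants $K$ and $c$ may change from line to line. They may depend on the plant, the weights and the bounding sets, but never on $N$, $\delta$ or the noise realization. We write $a\asymp b$ if $cb\le a\le Kb$.

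For $A\in\mathbb R^{n\times n}$, let $\mathcal X_s,\mathcal X_c,\mathcal X_u$ be the spectral subspaces for eigenvalues inside, on and outside the unit circle. Their spectral projections are $\Pi_s,\Pi_c,\Pi_u$, and $\Pi_h=\Pi_s+\Pi_u$. Negative powers of $A$ act on $\mathcal X_c\oplus\mathcal X_u$.

Let $n_c=\dim\mathcal X_c$. Let $m$ be the largest size of a Jordan block on the unit circle, with $m=0$ if $n_c=0$. For $j\ge0$, let $\mathcal K_j$ consist of the real vectors in
$$\mathcal X_s\oplus\mathcal X_u\oplus\bigoplus_{|\zeta|=1}\ker(A-\zeta I)^j ,$$
and put $\mathcal K_{-1}=\{0\}$. Then $\mathcal K_j=\mathbb R^n$ for $j\ge m$. Also, $\|A^kx\|\le K(1+|k|)^{j-1}\|x\|$ for $x\in\mathcal K_j\cap\mathcal X_c$ and all integers $k$.

### 2.2 System description

We consider
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$
Known inputs cancel from all estimation errors and are omitted. The following assumptions hold throughout.

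**Assumption 1.** The pair $(A,C)$ is observable.

**Assumption 2.** The noise is *admissible*: $w_t\in W$ and $\|v_t\|\le r_v$. Here $r_v>0$, and $W$ is compact and convex with the origin in its interior.

**Definition 1.** The set $W$ has *type* $q\in[2,\infty)$ if
$$p^{\mathrm T}(\omega-w)\ge c\|p\|\,\|\omega-w\|^q$$
for all $\omega,w\in W$ and every outward normal $p$ at $\omega$. Every $W$ is said to have type $\infty$.

Decompose $w=w'+w''$, with $w''\in\mathcal K_{m-1}$ and $w'\perp\mathcal K_{m-1}$. For $2\le q<\infty$, define
$$W_q=\{w:\Gamma(w)\le1\},\qquad \Gamma(w)=\|w'\|^2+\|w''\|^q.$$
On $W_q$ we have $\Gamma(w)\ge\Gamma(\omega)+\nabla\Gamma(\omega)^{\mathrm T}(w-\omega)+c\|w-\omega\|^q$, and $\|\nabla\Gamma\|\asymp1$ on its boundary. Hence $W_q$ has type $q$. The set $W_2$ is the unit ball. Any centered ball or ellipsoid reduces to it by a change of state coordinates.

### 2.3 Constrained moving horizon estimation

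On a window $\{0,\dots,N\}$ with $N\ge n$, the estimator solves
$$\min\ \tfrac12\|\hat x_0-\bar x\|_{P^{-1}}^2+\tfrac12\sum_{t=0}^{N-1}\|\hat w_t\|_{Q^{-1}}^2+\tfrac12\sum_{t=0}^N\|y_t-C\hat x_t\|_{R^{-1}}^2 \tag{2}$$
subject to $\hat x_{t+1}=A\hat x_t+\hat w_t$ and $\hat w_t\in W$. The weights satisfy $Q,R\succ0$ and $P^{-1}\succeq0$. We call the case $P^{-1}=0$ *prior-free*. The minimizer is unique by observability.

Fix $r_0\ge0$. For $0\le\delta\le\frac12$, define
$$\mathcal E(N,\delta)=\sup\big\{\|\hat x_N-x_N\|:\ w_t\in(1-\delta)W,\ \|v_t\|\le r_v,\ \|\bar x-x_0\|\le r_0\big\}.$$

## 3 Two growth laws

For a set of type $q$, put
$$\alpha=\frac1{q-1},\qquad \nu=m-1-\alpha,$$
with $\alpha=0$ if $q=\infty$. Set $\gamma(N)=1$ if $n_c=0$, or if $n_c=1$ and $q<\infty$. In all other cases set
$$\gamma(N)=\begin{cases}\sqrt{\log(1+N)},&\nu<0,\\ \log(1+N),&\nu=0,\\ N^{\nu/(2\nu+1)},&\nu>0.\end{cases}$$

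**Theorem 1 (horizon law).** If $W$ has type $q\in[2,\infty]$, then $\mathcal E(N,0)\le K\gamma(N)$ for all $N\ge n$. If $q<\infty$ and $W=W_q$, then
$$\mathcal E(N,0)\asymp\gamma(N).$$

For a ball, $\nu=m-2$, which gives the table in Section 1.

**Theorem 2 (margin law).** Let $N\ge n$ and $0<\delta\le\frac12$. If $W$ has type $q$, then
$$\mathcal E(N,\delta)\le K\gamma\big(\min\{N,\delta^{-2}\}\big).$$
If $q<\infty$ and $W=W_q$, then also
$$\mathcal E(N,\delta)\ge c\,\gamma\big(\min\{N,\delta^{-1/(m+1)}\}\big).$$
In particular, $\mathcal E(N,\delta)\asymp\gamma(\min\{N,1/\delta\})$ for a ball when $m\le2$.

For online operation, let $e_{t|k}$ be the error of the estimate of $x_t$ computed at time $k$.

**Theorem 3 (online estimation).** Let $W$ have type $q$.

(a) Full information estimation solves (2) on $\{0,\dots,k\}$ with a fixed prior. Its error is $O(\gamma(k))$ for all admissible noise. If $q<\infty$, $W=W_q$ and $n_c\ge2$, then some single admissible noise sequence gives $\limsup_k\|e_{k|k}\|/\gamma(k)>0$.

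(b) Let recursive MHE use the prior $\bar x_{k-N}=A\hat x_{k-N-1|k-1}$ of [1]. There is $p_0>0$, independent of $N$, such that $\|P^{-1}\|\le p_0$ implies
$$\limsup_k\big(\|e_{k|k}\|+\|e_{k-N|k}\|\big)\le K\gamma(N)$$
for all admissible noise. If also $q<\infty$ and $W=W_q$, some admissible noise gives $\limsup_k\|e_{k|k}\|\ge c\gamma(N)$. If moreover $A$ is invertible, some admissible noise gives the same lower bound for $e_{k-N|k}$, the error of the estimate reported in [1].

**Remark 1.** For arbitrary $W$, Theorem 1 gives $O(\log N)$ when $m=1$ and $O(N^{(m-1)/(2m-1)})$ when $m\ge2$. The latter exponent cannot be lowered for any such plant, because the exponents attained by $W_q$ tend to it as $q\to\infty$.

## 4 Error analysis

### 4.1 Optimality conditions

Multiplying the output equation by $R^{-1/2}$ turns the noise set into an ellipsoid lying between two balls. Since $r_v$ is arbitrary, we may assume $R=I$. Define
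$$e_t=\hat x_t-x_t,\qquad d_t=\hat w_t-w_t=e_{t+1}-Ae_t,\qquad u_t=y_t-C\hat x_t=v_t-Ce_t,$$
with $d_N=0$, and let
$$\pi(\lambda)=\arg\min_{\omega\in W}\big\{\tfrac12\|\omega\|^2_{Q^{-1}}-\lambda^{\mathrm T}\omega\big\}.$$
The necessary and sufficient optimality conditions for (2) are
$$\lambda_t=A^{\mathrm T}\lambda_{t+1}+C^{\mathrm T}u_t,\quad \lambda_{N+1}=0,\quad \lambda_0=P^{-1}(\hat x_0-\bar x),\quad \hat w_t=\pi(\lambda_{t+1}). \tag{3}$$

The vector $\lambda_{t+1}-Q^{-1}\hat w_t$ is normal to $W$ at $\hat w_t$, and $\|d_t\|\le K$. Therefore
$$\lambda_{t+1}^{\mathrm T}d_t\ge c\|\lambda_{t+1}\|\,\|d_t\|^q-K\|d_t\|, \tag{4}$$
where the first term on the right is omitted if $q=\infty$. Observability gives
$$\|e_t\|\le K\big(1+\max_{|\tau-t|\le n}\|u_\tau\|\big). \tag{5}$$
For any sequence $\xi_t$, summation by parts gives
$$\sum_{t=a}^b\xi_{t+1}^{\mathrm T}d_t=\xi_{b+1}^{\mathrm T}e_{b+1}-\xi_a^{\mathrm T}e_a+\sum_{t=a}^b(\xi_t-A^{\mathrm T}\xi_{t+1})^{\mathrm T}e_t. \tag{6}$$

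**Lemma 1.** The minimizers for two data sets $(\bar x,y)$ and $(\bar x+\Delta\bar x,y+\Delta y)$ satisfy
$$\max_t\|\Delta\hat x_t\|^2\le K\Big(\|\Delta\bar x\|_{P^{-1}}^2+\sum_t\|\Delta y_t\|^2\Big),$$
with $K$ independent of $P$. If $e^\circ$ denotes the prior-free error for the same measurements, then
$$\max_t\|e_t-e_t^\circ\|\le K\|P^{-1}\|^{1/2}\big(\|\bar x-x_0\|+\|e_0^\circ\|\big). \tag{7}$$

*Proof.* The vector $(P^{-1/2}\hat x_0,Q^{-1/2}\hat w,C\hat x)$ is the Euclidean projection of $(P^{-1/2}\bar x,0,y)$ onto a convex set. Projections are nonexpansive. By observability, $\|\Delta\hat x_t\|$ is bounded by a multiple of the $\ell^2$ norm of $(\Delta\hat w,C\Delta\hat x)$. This proves the first claim. For (7), note that the prior-free minimizer also solves (2) when $\bar x$ is its own initial state. $\square$

In the rest of Section 4.1 and in Sections 4.2 and 4.3, the problem is prior-free. Then $\lambda_0=0$, and
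$$\lambda_t^{\mathrm T}x=\sum_{\tau\ge t}u_\tau^{\mathrm T}CA^{\tau-t}x=-\sum_{\tau<t}u_\tau^{\mathrm T}CA^{\tau-t}x, \tag{8}$$
where the second formula holds for $x\in\mathcal X_c\oplus\mathcal X_u$. In particular,
$$\|\Pi_h^{\mathrm T}\lambda_t\|\le K\sum_\tau e^{-c|t-\tau|}\|u_\tau\|. \tag{9}$$

**Lemma 2.** Let $w_t\in(1-\delta)W$ and $H=\min\{N,\delta^{-2}\}$, with $H=N$ if $\delta=0$. Every interval $I$ in the window satisfies
$$\sum_{t\in I}\big(\|u_t\|^2+|\lambda_{t+1}^{\mathrm T}d_t|\big)\le K(H+|I|).$$

*Proof.* The ball of radius $c\delta$ about $w_t$ lies in $W$. Normality therefore gives a constant $K_0$ such that
$$j_t:=\lambda_{t+1}^{\mathrm T}d_t+K_0\ge c\delta\|\lambda_{t+1}\|.$$
Let $E=\max_t\|e_t\|$ and $\phi_t=e^{-|t-t^*|/\ell}$, with $1\le\ell\le\infty$. Apply (6) to $\xi_t=\phi_t\lambda_t$ and use $u_t^{\mathrm T}Ce_t\le K-\frac12\|u_t\|^2$. This yields
$$\sum_t\phi_{t+1}j_t+\tfrac12\sum_t\phi_t\|u_t\|^2\le K\sum_t\phi_t+\frac{KE}{\ell}\sum_t\phi_{t+1}\|\lambda_{t+1}\|.$$
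Taking $\ell=\infty$ gives the claim with $N$ in place of $H$.

If $\delta>0$ and $\ell\ge K(1+E)/\delta$, the last term can be absorbed on the left. Then $\sum_t\phi_t(j_t+\|u_t\|^2)\le K\ell$. Choose $t^*$ where $\|e_t\|=E$. By (5), $E^2\le K(1+E)/\delta$, so $E\le K/\delta$. Finally, take $t^*\in I$ and $\ell=K\delta^{-2}+|I|$. $\square$

### 4.2 Upper bound with at most one eigenvalue on the unit circle

**Proposition 1.** If $n_c=0$, or if $n_c=1$ and $q<\infty$, then $\max_t\|e_t\|\le K$.

*Proof.* Let $E=\max_t\|\Pi_ce_t\|$. Since $d_t$ is bounded,
$$\Pi_he_t=A^t\chi_s+A^{t-N}\chi_u+O(1),\qquad \chi_s=\Pi_se_0,\quad\chi_u=\Pi_ue_N.$$
The condition $\lambda_0=0$ makes $u$ orthogonal to the free output $o_t=C(A^t\chi_s+A^{t-N}\chi_u)$. Together with observability, this gives
$$c(\|\chi_s\|+\|\chi_u\|)^2\le\sum_t\|o_t\|^2\le K(\|\chi_s\|+\|\chi_u\|)(1+E).$$
Thus $\max_t\|e_t\|\le K(1+E)$, which settles the case $n_c=0$.

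Let $n_c=1$ and suppose that $E$ is large. Take $A\psi=\zeta\psi$ with $\zeta=\pm1$ and $\|C\psi\|=1$. Write $\Pi_ce_t=\zeta^ta_t\psi$ and $p_t=\zeta^t\psi^{\mathrm T}\lambda_t$. Choose the sign of $\psi$ so that $a^*:=\max_t|a_t|=a_{t^*}$ for some $t^*$. Then $a^*\asymp E$, $p_0=p_{N+1}=0$, $|a_{t+1}-a_t|\le K$, and
$$p_{t+1}-p_t=a_t+O\big(1+Ee^{-c\min\{t,N-t\}}\big). \tag{10}$$
By (4) and (9), $p_{t+1}(a_{t+1}-a_t)\ge c|p_{t+1}|\|d_t\|^q-KE\|d_t\|$. Minimizing over $\|d_t\|$ gives, for $p_{t+1}\ne0$,
$$\operatorname{sign}(p_{t+1})(a_{t+1}-a_t)\ge-K(E/|p_{t+1}|)^{1+\alpha}. \tag{11}$$

Suppose $a_\tau\ge\frac34a^*$ and $p_\tau\ge0$. As long as $a$ stays above $a^*/2$, (10) gives $p_t\ge cE(t-\tau)$ once $t-\tau$ exceeds a constant $\ell$. The decrease of $a$ is at most $K\ell$ in the first $\ell$ steps. By (11), it is at most $K\sum_{i\ge1}i^{-1-\alpha}<\infty$ afterwards. By induction, $a_t\ge a_\tau-K$ for all $t\in[\tau,N]$. Since $p_{N+1}=0$, we obtain $N+1-\tau\le\ell$.

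The same argument runs backward. If $a_{\tau-1}\ge\frac34a^*$ and $p_\tau\le0$, then $a_t\ge a_{\tau-1}-K$ for $t<\tau$, and $\tau\le\ell$.

One of these cases applies at $\tau=t^*$, so $a\ge a^*-K$ at one end of the window. Apply the argument again from that end, where $p=0$. It gives $N<\ell$. For such $N$, Lemma 2 and (5) bound $E$. $\square$

### 4.3 Upper bound for arbitrary Jordan structure

**Proposition 2.** In the setting of Lemma 2, $\|e_0\|+\|e_N\|\le K\gamma(H)$.

The proof uses the following lemma.

**Lemma 3.** There are real matrices $X\succeq0$ and $L$ such that $\operatorname{range}X\subset\mathcal K_1\cap\mathcal X_c$, $AXA^{\mathrm T}=X$, and
$$AL-LA+A\Pi_c=AXC^{\mathrm T}C. \tag{12}$$
Moreover, $L\mathcal K_j\subset\mathcal K_{j+1}$ for all $j\ge0$.

*Proof.* For $|\zeta|=1$ and $j\ge1$, let
$$\mathcal F_{\zeta j}=\ker(A-\zeta I)\cap\operatorname{range}(A-\zeta I)^{j-1}.$$
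By observability, this space has a basis matrix $\Psi_{\zeta j}$ with $\Psi_{\zeta j}^*C^{\mathrm T}C\Psi_{\zeta j}=I$. Put $X=\sum_{\zeta,j}\Psi_{\zeta j}\Psi_{\zeta j}^*$. This matrix is real by conjugation symmetry, has the required range, and satisfies $AXA^{\mathrm T}=X$.

Let $Z$ commute with $A$. The map $(A-\zeta I)^{j-1}$ induces an isomorphism from $\ker(A-\zeta I)^j/\ker(A-\zeta I)^{j-1}$ onto $\mathcal F_{\zeta j}$ that intertwines $Z$. Hence
$$\operatorname{tr}(Z\Pi_c)=\sum_{\zeta,j}\operatorname{tr}(Z|_{\mathcal F_{\zeta j}})=\operatorname{tr}(ZXC^{\mathrm T}C).$$
The range of $L\mapsto AL-LA$ is the annihilator of all such $Z$ under the trace pairing. Applying the identity to $ZA$ shows that (12) is solvable.

By (12), $AL-LA$ maps $\mathcal K_j$ into $\mathcal K_{\max\{j,1\}}$. The map $\mathcal K_0\to\mathbb R^n/\mathcal K_1$ induced by $L$ thus intertwines operators with disjoint spectra, so it vanishes. Inductively, for $j\ge1$, $L$ induces an intertwining map $\mathcal K_j/\mathcal K_{j-1}\to\mathbb R^n/\mathcal K_j$. On its domain, $A$ is diagonalizable over $\mathbb C$. Its image therefore lies in the span of the eigenvectors of the quotient, which is $\mathcal K_{j+1}/\mathcal K_j$. $\square$

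**Proof of Proposition 2.** By Proposition 1, Lemma 2 and (5), we may assume that $m\ge1$, that $\gamma$ is unbounded, and that $H$ is large.

*Step 1: local sizes.* Fix one end of the window. For the right end put $\varsigma=1$ and $s_t=N+1-t$. For the left end put $\varsigma=-1$ and $s_t=t$. In both cases $s_t-s_{t+1}=\varsigma$, and $\lambda_t=0$ where $s_t=0$. Let $I_S$ consist of the $S$ instants nearest to this end, or the whole window if $S>N$.

Let $\sigma_0\ge2\|L\|+2$ be an integer. It is fixed in Step 4, and until then no constant depends on it. For an integer $\sigma\ge\sigma_0$, define
$$M_\sigma^2=1+\max_{S\ge\sigma}\frac1S\sum_{I_S}\|u_t\|^2,\qquad h_t=s_t+\sigma,\qquad b_t=M_\sigma+\sum_\tau e^{-c|t-\tau|}\|u_\tau\|.$$
Lemma 2 gives $M_\sigma^2\le K(1+H/\sigma)$ and $b_t\le K\sqrt H$. By (5), $\|e_t\|\le Kb_t$. The Cauchy–Schwarz inequality and dyadic summation give
$$\sum_{I_S}b_t^2\le KSM_\sigma^2\quad(S\ge\sigma),\qquad \sum_t\frac{b_t^2}{h_t^2}\le\frac{KM_\sigma^2}{\sigma}. \tag{13}$$
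Use (9), and the formula in (8) that sums toward the chosen end. For $\tau\in\{t,t+1\}$ and $0\le j\le m$, they give
$$|\lambda_\tau^{\mathrm T}x|\le Kb_th_t^j\|x\|\qquad(x\in\mathcal K_j). \tag{14}$$

*Step 2: a multiplier.* Put
$$\xi_t=(h_tI+\varsigma L^{\mathrm T})^{-1}\lambda_t,\qquad \bar u_t=\varsigma CXA^{\mathrm T}\xi_{t+1},\qquad z_t=u_t-\bar u_t.$$
Expand the inverse in its Neumann series. By (14) and $L\mathcal K_j\subset\mathcal K_{j+1}$,
$$\|\Pi_h^{\mathrm T}\xi_{t+1}\|\le Kb_t/h_t,\qquad\|XA^{\mathrm T}\xi_{t+1}\|\le Kb_t.$$
Equations (3) and (12) give the exact identity
$$(h_tI+\varsigma L^{\mathrm T})(\xi_t-A^{\mathrm T}\xi_{t+1})=C^{\mathrm T}z_t-\varsigma A^{\mathrm T}\Pi_h^{\mathrm T}\xi_{t+1}.$$
Consequently,
$$\xi_t-A^{\mathrm T}\xi_{t+1}=C^{\mathrm T}z_t/h_t+O(b_t/h_t^2),\qquad\|z_t\|\le Kb_t. \tag{15}$$

Let $V_t=\frac\varsigma2\xi_t^{\mathrm T}X\xi_t$. Since $AXA^{\mathrm T}=X$, (15) implies $V_t-V_{t+1}=\bar u_t^{\mathrm T}z_t/h_t+O(b_t^2/h_t^2)$. Using $Ce_t=v_t-z_t-\bar u_t$, we obtain
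$$(\xi_t-A^{\mathrm T}\xi_{t+1})^{\mathrm T}e_t=\frac{z_t^{\mathrm T}v_t-\|z_t\|^2}{h_t}+V_{t+1}-V_t+O(b_t^2/h_t^2).$$
Let $T$ be an integer with $2\sigma\le T\le H$, and let $\mathcal D=\sum_{I_T}\|z_t\|^2/h_t$. The sum of $V_{t+1}-V_t$ over $I_T$ is nonpositive for either end. Therefore
$$\sum_{I_T}(\xi_t-A^{\mathrm T}\xi_{t+1})^{\mathrm T}e_t\le-\tfrac12\mathcal D+K\log T+KM_\sigma^2/\sigma. \tag{16}$$

*Step 3: cutting off the multiplier.* Define
$$\varphi(s)=\frac1{s+\sigma}\prod_{j=1}^m\frac{T-s}{s+jT}=\frac{c_0}{s+\sigma}+\sum_{j=1}^m\frac{c_j}{s+jT}.$$
The residues satisfy $c_0\asymp1$ and $|c_j|\le K$. On $[0,T]$ we have $\varphi(s)+1/T\asymp1/(s+\sigma)$.

Set $\eta_t=\varphi(s_tI+\varsigma L^{\mathrm T})\lambda_t$, and apply (6) to $\eta$ on $I_T$. This sequence is a combination of the multipliers of Step 2 with parameters $\sigma,T,\dots,mT$. By (13) and (15), each of the last $m$ contributes at most $KM_T^2\le KH/T$ in absolute value.

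The boundary term at $s_t=0$ vanishes. At $s_t=T$, we have $\|\varphi(TI+\varsigma L^{\mathrm T})\|\le KT^{-m-1}$, $\|\lambda_t\|\le K\sqrt H\,T^m$ and $\|e_t\|\le K\sqrt H$. That boundary term is also at most $KH/T$. Together with (16) and Lemma 2, this gives
$$\sum_{I_T}\big(\eta_{t+1}+\lambda_{t+1}/T\big)^{\mathrm T}d_t\le-c\mathcal D+K\big(\log T+M_\sigma^2/\sigma+H/T\big). \tag{17}$$

On the other hand, $\eta_{t+1}=\varphi(s_{t+1})\lambda_{t+1}+O(\|\lambda_{t+1}\|/h_t^2)$. By (4), each summand on the left of (17) is at least
$$\frac{\|\lambda_{t+1}\|}{h_t}\Big(c\|d_t\|^q-\frac{K\|d_t\|}{h_t}\Big)-\frac K{h_t}\ \ge\ -\frac{K\|\lambda_{t+1}\|}{h_t^{2+\alpha}}-\frac K{h_t}.$$
For $q=\infty$, the same final bound follows from $\|d_t\|\le K$. Let $G(T)=\sum_{h=1}^Th^{\nu-1}$. Using (14) with $j=m$, (13) and dyadic summation, we conclude that
$$\mathcal D\le K\big(\log T+M_\sigma G(T)+M_\sigma^2/\sigma+H/T\big). \tag{18}$$

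*Step 4: conclusion.* The seminorm $\|X^{1/2}\xi\|$ is invariant under $A^{\mathrm T}$, and $\xi_t=0$ where $s_t=0$. Summing (15) thus gives $\|\bar u_t\|\le K(\mathcal D^{1/2}+M_\sigma/\sigma)$ on $I_\sigma$. Hence
$$\frac1\sigma\sum_{I_\sigma}\|u_t\|^2\le K\big(\mathcal D+M_\sigma^2/\sigma^2\big).$$
Combine this with (18) for $\sigma_0\le\sigma\le T/2$, and use Lemma 2 for $\sigma>T/2$. Then $M=M_{\sigma_0}$ satisfies
$$M^2\le K\big(\log T+MG(T)+H/T\big)+KM^2/\sigma_0.$$
Fix $\sigma_0$ large enough to absorb the last term. It follows that
$$M\le K\big(\sqrt{\log T}+G(T)+\sqrt{H/T}\big).$$
Take $T=\lfloor H\rfloor$ if $\nu\le0$, and $T=\lceil H^{1/(2\nu+1)}\rceil$ if $\nu>0$. Then $M\le K\gamma(H)$. By (5), the error at the chosen end is at most $K\sqrt{\sigma_0}\,M$. $\square$

### 4.4 Lower bounds

**Proposition 3.** Let $q<\infty$, $W=W_q$ and $n_c\ge2$. For every sufficiently large $N'$ and every $N\ge N'$, there is admissible noise, vanishing for $t<N-N'$, with the following property. For $\bar x=x_0$ and every $P^{-1}\succeq0$, it gives $\|e_N\|\ge c\gamma(N')$.

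We prescribe the error and recover the noise from (3). The next lemma checks that the resulting disturbance lies in $W$.

**Lemma 4.** Put $\epsilon=\big((1+\|\lambda''\|)/(1+\|\lambda\|)\big)^\alpha\le1$. There is $K_*$ such that $\pi(\lambda)-d\in W_q$ whenever $\|d\|\le1$ and
$$\lambda^{\mathrm T}d\ge K_*\|\lambda\|\big(\|d'\|^2+(\|d\|+\epsilon)^{q-2}\|d\|^2\big)+K_*\|d\|. \tag{19}$$

*Proof.* We may assume $d\ne0$, so that $\|\lambda\|\ge K_*$. For large $K_*$, the point $\omega=\pi(\lambda)$ is on the boundary, and $\lambda=Q^{-1}\omega+\beta\nabla\Gamma(\omega)$ with $\beta\asymp\|\lambda\|$. Projection onto $\mathcal K_{m-1}$ gives $\|\omega''\|\le K\epsilon$. By Taylor's formula,
$$\Gamma(\omega-d)\le1-\nabla\Gamma(\omega)^{\mathrm T}d+\|d'\|^2+K(\|d\|+\epsilon)^{q-2}\|d\|^2.$$
Since $\beta\nabla\Gamma(\omega)^{\mathrm T}d\ge\lambda^{\mathrm T}d-K\|d\|$, condition (19) makes the right side at most $1$. $\square$

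We now use backward time $s=N-t$. A *profile* consists of vectors $e^0(s)\in\mathcal X_c$ and $v(s)$, for $0\le s\le S$, with $\|v(s)\|\le r_v$. Associate with it
$$u^0(s)=v(s)-Ce^0(s),\qquad d(s)=e^0(s-1)-Ae^0(s),\qquad u(s)=u^0(s)-CA^{-s}\chi.$$
Here $\chi\in\mathcal X_u$ is chosen to make $u$ orthogonal on $[0,S]$ to all sequences $CA^{-s}x$ with $x\in\mathcal X_u$. For $S\ge n$, observability gives $\|\chi\|\le K\max\|u^0\|$. Thus $\sum\|u-u^0\|\le K\max\|u^0\|$.

The adjoint paired with $d(s)$ is defined by
$$\lambda(s)^{\mathrm T}x=\sum_{k<s}u(k)^{\mathrm T}CA^{s-1-k}x.$$
As in (9), $\|\Pi_h^{\mathrm T}\lambda(s)\|\le K\max\|u^0\|$. Also, $\lambda(S+1)$ annihilates $\mathcal X_u$.

**Lemma 5.** There is $\epsilon_0>0$ with the following property. Let $K_0$ be fixed and $S$ be large. Suppose a profile satisfies:

1. $\|d(s)\|\le1$, and (19) holds for $(\lambda(s),d(s))$, for $1\le s\le S$;
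2. $\|A^{-k}e^0(S)\|\le\epsilon_0$ for all $k\ge0$;
3. $\sum_s\|u^0(s)\|\le K_0S$.

Then for $N\ge N'\ge K(1+K_0)S$, some admissible noise vanishing for $t<N-N'$ gives $\|e_N\|\ge c\|e^0(0)\|$. This holds for $\bar x=x_0$ and every $P^{-1}\succeq0$.

*Proof.* First work on $\{0,\dots,N_1\}$, where $N_1\ge2S$ is a large multiple of $(1+K_0)S$. Put $a=N_1-S$. Extend $e^0$ freely to $s>S$, and set $e_{N_1-s}=e^0(s)+A^{-s}\chi$. For $t<a$, we then have $d_t=0$ and $\|e_t\|\le2\epsilon_0$. For $t\ge a$, take $u_t$ and $v_t$ from the profile.

We claim that $u_t$ can be chosen for $t<a$ so that $\|u_t\|\le r_v/2$ and $\lambda_0=0$. By the Hahn–Banach theorem, it suffices to show
$$|\lambda_a^{\mathrm T}A^ax|\le\frac{r_v}2\sum_{t<a}\|CA^tx\|\qquad\text{for all }x. \tag{20}$$
Since $\lambda_a$ annihilates $\mathcal X_u$, the left side is at most
$$KK_0S\max_{a\le t\le N_1}\|A^t(\Pi_c+\Pi_s)x\|.$$
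In Jordan coordinates, each entry of $A^t\Pi_cx$ is $\zeta^t$ times a polynomial of degree less than $m$. Rescaling and equivalence of norms on such polynomials give, for large $N_1$,
$$\max_{0\le t\le N_1}\|A^t\Pi_cx\|\le\frac K{N_1}\sum_{0\le t\le N_1/3}\|A^t\Pi_cx\|.$$
Also $\|A^t\Pi_sx\|\le K\|x\|/N_1$ for $t\ge a$. By observability, both bounds are at most $KN_1^{-1}\sum_{t<a}\|CA^tx\|$. This proves (20).

Put $v_t=u_t+Ce_t$ for $t<a$, and $w_t=\pi(\lambda_{t+1})-d_t$ for $0\le t<N_1$. This noise is admissible by Lemma 4 and the smallness of $\epsilon_0$.

Extend the sequences to negative times by $e_t=0$, $\lambda_t=0$ and $v_t=0$. Take $w_{-1}=-e_0\in W$, and $w_t=0$ for $t<-1$. Conditions (3) now hold on every longer window with an exact prior. The final error has center component $e^0(0)$. $\square$

**Proof of Proposition 3.** In each case we build a profile with $\|e^0(0)\|\ge c\gamma(S)$. A small constant $\kappa>0$ is fixed first.

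*Case $m=1$.* Choose a two-dimensional invariant subspace of $\mathcal X_c$. For $x,\tilde x$ in it, $(CA^{-k}x)^{\mathrm T}CA^{-k}\tilde x$ is a constant $\langle x,\tilde x\rangle$ plus oscillating terms with bounded partial sums. By observability, $\langle\cdot,\cdot\rangle$ is an inner product. Use it to identify the subspace with $\mathbb C$.

Let $T=\lceil\sqrt S\rceil$. For real $s\in[T,S]$, put
$$\varrho=\kappa\sqrt{1+\log(S/s)},\qquad\phi=-2\varrho/\kappa,\qquad\Xi=s\varrho e^{i\phi},\qquad\tilde e=(\varrho-i\kappa)e^{i\phi}.$$
Differentiation gives
$$\dot\Xi=\Big(\varrho-\frac{\kappa^2}{2\varrho}+i\kappa\Big)e^{i\phi},\qquad\dot{\tilde e}=\frac1s\Big(\frac{\kappa^2}{2\varrho}+i\kappa\Big)e^{i\phi},\qquad\langle\Xi,\dot{\tilde e}\rangle=\frac{\kappa^2}2.$$
Set $\tilde u=\dot\Xi$ for $s>T$. For $s\le T$, set $\tilde u=\Xi(T)/T$ and $\tilde e=\tilde e(T)$. Then $|\tilde e-\tilde u|\le3\kappa$. Define the profile
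$$e^0(s)=A^{-s}\tilde e(s),\qquad v(s)=CA^{-s}\big(\tilde e(s)-\tilde u(s)\big).$$
For small $\kappa$, the bound on $v$ and condition 2 hold. Condition 3 follows from $\sum_{s=1}^S\sqrt{1+\log(S/s)}\le KS$.

We have $d(s)=0$ for $s\le T$. The supremum and total variation of $\tilde u$ are $O(\log S)$, and $\ddot{\tilde e}=O(s^{-2})$. For $s>T$, Abel summation therefore gives
$$\lambda(s)^{\mathrm T}d(s)=\big\langle\Xi(s)+O(\log S),\ \dot{\tilde e}(s)+O(s^{-2})\big\rangle=\frac{\kappa^2}2+O\Big(\frac{\log S}T\Big).$$
Moreover, $\|d(s)\|\le K/s$ and $\|\lambda(s)\|\le Ks\sqrt{\log S}$. The right side of (19) thus tends to zero uniformly, and condition 1 holds for large $S$. Finally, $\|e^0(0)\|\asymp\sqrt{\log S}$.

*Case $m\ge2$: the construction.* Choose a chain with $A\psi_j=\zeta(\psi_j+\psi_{j-1})$ for $1\le j\le m$, where $\psi_0=0$ and $|\zeta|=1$. Take it real if $\zeta$ is real. Put $\psi_j(s)=\operatorname{Re}(\zeta^{-s}\psi_j)$, and normalize so that $\|C\psi_1(s)\|^2$ has mean $1$.

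Fix a smooth nonincreasing function $f_0$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Below we choose large numbers $E,T,S$, a number $a\in(0,\kappa]$, and two further objects:

- a nonincreasing function $f_+$, equal to $E$ for $s\le T$ and to $0$ for $s\ge S/4$;
- a sequence $\theta$, positive on $[T,S]$ and zero elsewhere.

Define
$$f(s)=f_+(s)-af_0(4s/S),\qquad\rho(s)=f_+(s)+\kappa,\qquad\mu_j(s)=\sum_{0\le k<s}\binom{s-1-k}{j-1}\rho(k).$$
Then $\mu_j(s+1)-\mu_j(s)=\mu_{j-1}(s)$, with $\mu_0=\rho$. Because $\rho$ is nonincreasing, for $s\ge T$ we have
$$\mu_j(s)\asymp s^{j-1}\mu_1(s),\qquad\mu_1(s)\ge ET. \tag{21}$$

Write $\mu=\mu_m$ and $Df(s)=f(s-1)-f(s)$. Summing by parts $m$ times gives $\sum_s\mu D^mf=\sum_{s\ge0}\rho f$. Set
$$\vartheta=-\frac{\sum\rho f}{\sum\theta},\qquad F(s)=\sum_{k\le s}\big(\mu(k)D^mf(k)+\vartheta\theta(k)\big),\qquad g(s)=\frac{F(s)}{\mu(s+1)}$$
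for $s\ge T$, and $F=g=0$ for $s<T$. The choice of $\vartheta$ gives $g(S)=0$. The profile is
$$e^0(s)=\sum_{j=1}^mD^{j-1}f(s)\,\psi_j(s)+g(s)\psi_m(s),\qquad v(s)=(f(s)-\rho(s))\,C\psi_1(s).$$
It satisfies $\|v\|\le r_v$ for small $\kappa$, $e^0(S)=0$, and $\|e^0(0)\|\asymp E$.

Since $A\psi_j(s)=\psi_j(s-1)+\psi_{j-1}(s-1)$, we obtain
$$d(s)=-g(s)\psi_{m-1}(s-1)+d_m(s)\psi_m(s-1),\qquad d_m=D^mf+Dg.$$
This vanishes for $s<T$. With $\Theta=\vartheta\theta/\mu$, the definition of $F$ gives
$$\mu_{m-1}g-\mu d_m=\mu\Theta. \tag{22}$$

We claim that, for a sufficiently large constant $K_1$ and large $T$, condition 1 follows from $\sum|g|\le E\sqrt T$ together with
$$|g|\le s^{-\alpha},\qquad K_1\Big(s^{\alpha-1}g^2+\frac{|g|}{s\sqrt T}\Big)\le\Theta\le\frac1{K_1}\qquad(T\le s\le S). \tag{23}$$

Under these conditions,
$$u(s)=-\rho(s)C\psi_1(s)+u^1(s),\qquad\sum\|u^1\|\le KE\sqrt T. \tag{24}$$
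Use $A^{s-1-k}\psi_j(s-1)=\sum_{l<j}\binom{s-1-k}l\psi_{j-l}(k)$ in the definition of $\lambda(s)$. Abel summation in the term $l=j-1$, and direct bounds on the other terms, give
$$\lambda(s)^{\mathrm T}\psi_j(s-1)=-\mu_j(s)+O(E\sqrt T\,s^{j-1})=-\mu_j(s)\big(1+O(T^{-1/2})\big).$$
From this, (21) and (24), we obtain $\|\lambda\|\asymp\mu$ and $\|\lambda''\|\le K\mu/s$. Hence $\epsilon\le Ks^{-\alpha}$.

By (22), $\|d'\|\le K|d_m|\le K(|g|/s+\Theta)$ and $\|d\|\le K(|g|+\Theta)$. Furthermore,
$$\lambda^{\mathrm T}d/\mu\ge\Theta-KT^{-1/2}(|g|/s+\Theta).$$
Since $\alpha(q-2)=1-\alpha$ and $\mu\ge cTs$, the right side of (19), divided by $\mu$, is at most
$$K(s^{\alpha-1}g^2+\Theta^2)+KT^{-1/2}(|g|/s+\Theta).$$
This proves the claim. By (24), condition 3 also holds provided $\sum\rho\le KS$ and $E\sqrt T\le S$. Both will be immediate from the choices below.

*Choice for $\nu>0$.* Take
$$a=\kappa,\quad E=\eta T^\nu,\quad S=\lceil K_2E^2T\rceil,\quad f_+=Ef_0(s/T),\quad\theta=\frac{(T/s)^\nu}s+\frac1{s\log S}.$$
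We have $\sum\rho f_+\le KE^2T$ and $\kappa^2S/4\le a\sum\rho f_0(4s/S)\le KS$. Fix $K_2$ so large that $-\sum\rho f\asymp S$. Since $\sum\theta\asymp1$, this gives $\vartheta\asymp S$.

The two cutoffs in $f$ contribute at most $KE^2T$ and $KS$ to $\sum\mu|D^mf|$. Hence $|F|\le KS$, and (21) yields
$$\mu|g|\le KS,\qquad|g|\le KEs^{1-m}=K\eta\,(T/s)^\nu s^{-\alpha}.$$
These constants do not depend on $\eta$. It follows that
$$\mu\Big(s^{\alpha-1}g^2+\frac{|g|}{s\sqrt T}\Big)\le KS\Big(\eta\,\frac{(T/s)^\nu}s+\frac1{s\sqrt T}\Big).$$
Also $\Theta\le KET^{-m}\to0$ and $\sum|g|\le KE\log S$. As $\log S=O(\log T)$, all requirements hold when $\eta$ is fixed small and $T$ is large. Here $E\asymp S^{\nu/(2\nu+1)}$.

*Choice for $\nu=0$.* Now $m=2$ and $\alpha=1$. With a small constant $c_1\le1$, take
$$E=c_1aT,\qquad S=2^{T+2}T,\qquad f_+(s)=c_1a\sum_{j=0}^{T-1}f_0\Big(\frac s{2^jT}\Big),\qquad\theta=\rho\ \text{ on }[T,S].$$
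For $1\le s\le S$, we have $f_+(s)\le c_1a\log_2(S/s)$. Thus $\sum\rho\asymp\sum\theta\asymp\kappa S$ and $\sum\rho f_+\le Kc_1a\kappa S$. Fix $c_1$ small enough that $-\sum\rho f\asymp a\kappa S$. Then $\vartheta\asymp a$.

For $1\le k\le s$, we have $\rho(k)\le\rho(s)(3+\log_2(s/k))$. Therefore $\mu_1(s)\asymp s\rho(s)$ and $\mu(s)\asymp s^2\rho(s)$ for $s\ge T$. Since $|D^2f|\le Ka/s^2$, it follows that
$$|F(s)|\le Kas\rho(s),\qquad|g|\le Ka/s,\qquad\Theta\asymp a/s^2,$$
with constants independent of $a$. Hence (23) holds when $a$ is fixed small and $T$ is large. Also $\sum|g|\le KE$, and $E\asymp\log S$.

In each case, take the largest available $S$ permitted by $N'$ in Lemma 5. Then $\gamma(S)\asymp\gamma(N')$, and the proposition follows. $\square$

### 4.5 Proofs of the theorems

**Proof of Theorems 1 and 2.** The upper bounds follow from Proposition 2 and (7).

We always have $\mathcal E(N,\delta)\ge c$. Indeed, for a fixed small vector $\omega\ne0$, take $w_{N-1}=\pm\omega$ and $v_N=\mp C\omega$, with all other noise zero. The two choices give the same data and final states that differ by $2\omega$. This and Proposition 3 prove Theorem 1.

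For the remaining lower bound, let $n_c\ge2$ and $N'=\lfloor\min\{N,\delta^{-1/(m+1)}\}\rfloor$. We may assume that $N'$ is large. Take the noise of Proposition 3 and solve
$$\Delta x_{t+1}=A\Delta x_t+\delta w_t,\qquad(\Pi_s+\Pi_c)\Delta x_0=0,\quad\Pi_u\Delta x_N=0.$$
The $\ell^2$ norm of $\Delta x$ is at most $K\delta(N')^{m+1}\le K$. The trajectory $x-\Delta x$ has disturbance $(1-\delta)w$. Give it the same measurement noise and an exact prior. By Lemma 1, its final estimation error is at least $c\gamma(N')-K$. $\square$

**Proof of Theorem 3.** (a) The upper bound is Theorem 1. For the lower bound, suppose the noise has been chosen before time $k_0$. Append $n$ zero steps, and put $k_1=k_0+n$.

Compare this history with one that has zero noise before $k_1$ and an exact prior. Their state difference at $k_1$ lies in $\operatorname{range}A^n=\operatorname{range}A^{k_1}$. Adding a free trajectory to the second history, and shifting its prior accordingly, makes the states at $k_1$ equal without changing its errors.

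Under any common continuation, the two data sets then differ only before $k_1$. By Lemma 1, their later errors differ by at most a constant independent of the continuation. Append the noise of Proposition 3, with $N'\ge k_1$ so large that $c\gamma(N')$ exceeds twice this constant. At $k=k_1+N'$, the error is at least $c\gamma(k)$, with $c$ independent of $k_0$. Repeating this step gives the required sequence.

(b) Let $\bar e_k$ be the prior error at time $k$. Then $\|\bar e_k\|\le\|A\|\|e_{k-N-1|k-1}\|+K$. By (7) and Proposition 2, for $p_0\le1$,
$$\|e_{k-N|k}\|+\|e_{k|k}\|\le K\gamma(N)+K\sqrt{p_0}\,\|\bar e_k\|.$$
For small $p_0$, this recursion is contractive and gives the upper bound.

Next, repeat in disjoint windows a noise sequence whose prior-free final error is at least $c\gamma(N)$. By (7), the prior changes these errors asymptotically by at most $K\sqrt{p_0}\,\gamma(N)$. This gives the lower bound for small $p_0$.

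If $A$ is invertible, then $\tilde x=-Ax$ satisfies $\tilde x_t=A^{-1}\tilde x_{t+1}+w_t$. This reversed system is observable and has the same $n_c$, $m$ and $\mathcal K_j$. Its prior-free problem is the original one with the two ends exchanged, which proves the last assertion. $\square$

**Remark 2.** Partition-based schemes use a product of subsystem constraint sets and a block diagonal $Q$. The upper bounds with $q=\infty$ apply to any such scheme that converges to the solution of (2). Suppose one factor is a centered ball. Suppose also that its coordinate subspace contains a longest unit-circle Jordan chain if $m\ge2$, or a two-dimensional invariant subspace of $\mathcal X_c$ if $m=1$. Then the lower bounds for the ball hold as well. The constructed $d_t$ lie in that block, $\pi$ acts blockwise, and Lemma 4 applies to that factor.

## 5 Case study on integrating processes

The following orders are direct consequences of Theorems 1 and 2. Each plant is assumed observable. In the first four rows, arbitrary modes off the unit circle may be added.

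| Plant | Disturbance set | $\mathcal E(N,0)$ | $\sup_N\mathcal E(N,\delta)$ |
|---|---|---|---|
| one integrating inventory | ball | $1$ | $1$ |
| two inventories, or an undamped oscillator | ball | $\sqrt{\log N}$ | $\sqrt{\log(1/\delta)}$ |
| constant-velocity model | ball | $\log N$ | $\log(1/\delta)$ |
| constant-acceleration model | ball | $N^{1/3}$ | between $\delta^{-1/12}$ and $\delta^{-2/3}$ |
| $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ | $w_1^4+w_2^2\le1$ | $N^{2/7}$ | between $\delta^{-2/21}$ and $\delta^{-4/7}$ |

The third and fifth rows show that flattening the constraint can turn logarithmic growth into polynomial growth for the same plant. The last column shows that, with a ball and $m\le2$, a very small enlargement of the estimator's constraint already limits the loss to a logarithmic factor.

## 6 Conclusions

For observable linear systems with ball-constrained additive disturbances, the worst-case error of least-squares MHE was determined up to constants for every Jordan structure. For general convex sets, the upper bound is governed by the exponent $\nu=m-1-1/(q-1)$, and it is attained for every finite $q$. A margin removes the growth with the horizon, at a sharp logarithmic cost for a ball with $m\le2$.

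The lower bounds use adversarial noise and do not describe typical stochastic performance. The margin exponents in Theorem 2 do not match when $\nu>0$. Exact rates for a prescribed polytope, for estimates in the interior of the window, and in the presence of state constraints are not determined here.

## References

[1] X. Li, S. Bo, Y. Qin, X. Yin. Iterative distributed moving horizon estimation of linear systems with penalties on both system disturbances and noise. arXiv:2404.06706, 2024.

[2] K. R. Muske, J. B. Rawlings, J. H. Lee. Receding horizon recursive state estimation. *Proc. American Control Conference*, 1993.

[3] C. V. Rao, J. B. Rawlings, J. H. Lee. Constrained linear state estimation: a moving horizon approach. *Automatica* 37, 2001.

[4] M. Farina, G. Ferrari-Trecate, R. Scattolini. Moving-horizon partition-based state estimation of large-scale systems. *Automatica* 46, 2010.

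[5] R. Schneider, W. Marquardt. Convergence and stability of a constrained partition-based moving horizon estimator. *IEEE Trans. Automatic Control* 61, 2016.

[6] J. B. Rawlings, L. Ji. Optimization-based state estimation: current status and some new results. *J. Process Control* 22, 2012.

[7] L. Ji, J. B. Rawlings, W. Hu, A. Wynn, M. Diehl. Robust stability of moving horizon estimation under bounded disturbances. *IEEE Trans. Automatic Control* 61, 2016.

[8] W. Hu. Robust stability of optimization-based state estimation. arXiv:1702.01903, 2017.

[9] M. A. Müller. Nonlinear moving horizon estimation in the presence of bounded disturbances. *Automatica* 79, 2017.

[10] S. Knüfer, M. A. Müller. Nonlinear full information and moving horizon estimation: robust global asymptotic stability. *Automatica* 150, 2023.

[11] D. A. Allan, J. B. Rawlings. Robust stability of full information estimation. *SIAM J. Control Optim.* 59, 2021.

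[12] J. D. Schiller, L. Grüne, M. A. Müller. Optimal state estimation: turnpike analysis and performance results. arXiv:2409.14873, 2024.

[13] J. B. Rawlings, T. Quah, M. A. Müller. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925, 2026.

[14] V. Maz'ya. The Wiener test for higher order elliptic equations. *Duke Math. J.* 115, 2002.

[15] A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* 187, 2001.

[16] E. D. Sontag. An algebraic approach to bounded controllability of linear systems. *Int. J. Control* 39, 1984.
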